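\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\SM}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
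\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Exact factorization of the AR(1) Karhunen--Lo\`eve transform\\
into a nearly linear number of plane rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At even length $N$, the Karhunen--Lo\`eve transform (KLT) of an AR(1)
source is known to be a fast DCT followed by two dense orthogonal
corrections. Their known exact factorization uses $\Theta(N^2)$ Givens
rotations. We prove that, for every $\rho\in(0,1)$, the corrections are
exact products of $O(N\log^6N)$ Givens rotations and sign changes, with
no auxiliary coordinates. So is the whole KLT, at every length. If the
input may be padded with $O(N\log N)$ zeros, then $O(N\log^2N)$
rotations in $O(\log^2N)$ layers suffice, which is optimal within a
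factor $O(\log N)$. The first bound comes from a theorem on arbitrary
symmetric diagonal-plus-rank-one matrices. That theorem also gives an
exact KLT of every stationary ARMA$(p,q)$ source in $O((p+q)N\log^6N)$
rotations, and an exact diagonalization of every real symmetric matrix
of bandwidth $p$ in $O(pN\log^7N)$ rotations. All angles are computed
offline. The implied constants are absolute but large, so the results
are asymptotic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Transform coding has long measured its bases against the KLT of the
AR(1) source, whose eigenvectors were found by Ray and
Driver~\cite{ray}. In practice the discrete cosine transform~\cite{anr}
took its place, largely because the DCT has a sparse flow
graph~\cite{chen}. At power-of-two lengths that graph can be built from
$O(N\log N)$ plane rotations~\cite{plonka}. It is then fast, exact, and
orthogonal at every stage, so that neither the signal nor a rounding
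error is ever amplified.

Reznik recently obtained two exact factorizations of the AR(1) KLT. The
first is recursive~\cite{reznikA}. The second, the main theorem
of~\cite{reznikB}, states that for $N=2M$ and $0<\rho<1$,
\begin{equation}
\W_N(\rho)=\PP_N\Big(\Q^{(s)}_M\C^{\mathrm{II}}_M\oplus
\Q^{(a)}_M\C^{\mathrm{IV}}_M\Big)\B_N .
\label{eq:known}
\end{equation}
Here $\B_N$ is a butterfly, $\PP_N$ is a permutation,
$\C^{\mathrm{II}}_M$ and $\C^{\mathrm{IV}}_M$ are DCTs, and the
\emph{corrections} $\Q^{(s)}_M,\Q^{(a)}_M$ are dense orthogonal matrices
of Cauchy type. Fern\'andez-Mendui\~na, Pavez, and Ortega~\cite{dctplus}
had found the same DCT-then-Cauchy structure for rank-one updates of the
path graph. Thornton~\cite{thornton} has since extended
\eqref{eq:known} to AR$(p)$ and ARMA sources, and Reznik~\cite{reznikC}
has extended the recursion to AR$(p)$ sources.

These works offer three ways to apply a correction, and each gives up
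one property of the DCT graph. QR elimination is exact and orthogonal,
but takes $M(M-1)/2$ rotations~\cite{reznikB}. Multipole methods and
nonuniform FFTs are fast, but approximate: the cost in~\cite{dctplus} is
$O(N\log N+N\log(1/\varepsilon))$ at tolerance $\varepsilon$. The
algorithm of Gerasoulis~\cite{gerasoulis}, invoked in~\cite{dctplus}, is
exact and takes $O(N\log^2N)$ operations, but it passes through
polynomial evaluation and interpolation, which are not orthogonal and
can be badly conditioned. Short products of rotations have also been
fitted to eigenbases numerically, again as
approximations~\cite{lemagoarou,frerix}. To our knowledge, no exact
factorization of the KLT into $o(N^2)$ rotations was known.

We show that the three properties can be had together. Our main result
(Theorem~\ref{thm:main}) replaces the dense factors of
\eqref{eq:known} by
\begin{equation}
\Q^{(x)}_M=G_1G_2\cdots G_k\,\SM_x,\qquad
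k=O(N\log^6N),\qquad x\in\{s,a\},
\label{eq:main}
\end{equation}
where the $G_i$ are Givens rotations of order $M$ and $\SM_x$ is a
diagonal of signs. The constant does not depend on $\rho$. The same
count holds for $\W_N(\rho)$ at every length, even or odd, and there are
extensions to ARMA sources and banded matrices
(Corollary~\ref{cor:general}). If the input is padded with $O(N\log N)$
zeros, the AR(1) count drops to $O(N\log^2N)$, against a lower bound of
$\frac N2\log_2\frac N2$ (Theorem~\ref{thm:padded}).

Two observations drive the proof of \eqref{eq:main}. First, in a
well-separated block of a Cauchy matrix, the ill-conditioned part of an
exact algorithm acts only on Taylor terms that are exponentially small.
The algorithm therefore fits inside an orthogonal network with little
attenuation, and a device from quantum computing removes the
attenuation. Second, the auxiliary coordinates of such a network are
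restored whenever it is used in a conjugation. A correction can be
assembled almost entirely from conjugations, because every run of
consecutive Householder vectors that arises spans a nearly invariant
subspace.

Sec.~\ref{sec:prelim} collects notation and known facts.
Sec.~\ref{sec:embed} builds the orthogonal networks, and
Sec.~\ref{sec:fact} eliminates their auxiliary coordinates to prove
\eqref{eq:main}. Sec.~\ref{sec:padded} gives the padded realization and
compares costs and rounding errors. Sec.~\ref{sec:conclusion} lists
what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Coordinates are numbered from $0$, the unit vectors are
$e_0,e_1,\dots$, and $\|\cdot\|$ is the Euclidean norm. All implied
constants are absolute, and $\log n$ without a base means $\log_2(2n)$.
An \emph{eigenvector matrix} of a real symmetric matrix is an orthogonal
matrix whose rows are eigenvectors, in any order. A matrix is
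\emph{inserted} into a larger space by letting it act on some of the
coordinates and fix the others. A \emph{rotation} is an inserted
$2\times2$ rotation, and a \emph{layer} is a product of rotations on
disjoint pairs of coordinates.

For an orthogonal $\UU$ of order $n$, let $g(\UU)$ be the least $k$ such
that $\UU=G_1\cdots G_k\Pi$, with rotations $G_i$ and a signed
permutation $\Pi$. Conjugation by a signed permutation maps rotations to
rotations. Hence $g(\UU^T)=g(\UU)$, and $g$ is subadditive under
products and direct sums. QR elimination gives $g(\UU)\le n(n-1)/2$. The
factor $\Pi$ is itself a product of at most $n-1$ rotations and a
diagonal of signs.

The orthonormal DCTs $\C^{\mathrm{II}}_M$ and $\C^{\mathrm{IV}}_M$ have
entries $\gamma_j\cos\big(\omega_j(k+\frac12)\big)$, $0\le j,k<M$, where
$0<\gamma_j\le\sqrt{2/M}$ and $\omega_j=j\pi/M$ or
$\omega_j=(j+\frac12)\pi/M$, respectively. They are eigenvector matrices
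of
\begin{equation}
\LM^{\mathrm{II}}_M=\sum_{k=1}^{M-1}(e_{k-1}-e_k)(e_{k-1}-e_k)^T,
\qquad
\LM^{\mathrm{IV}}_M=\LM^{\mathrm{II}}_M+2e_{M-1}e_{M-1}^T,
\label{eq:lap}
\end{equation}
both of which have simple spectrum~\cite{strang}. When $M$ is a power of
two, both DCTs satisfy $g=O(M\log M)$~\cite{plonka}.

\subsection{The AR(1) eigenproblem}

For $N\ge2$ and $0<\rho<1$, the KLT $\W_N(\rho)$ is the eigenvector
matrix of $\R_N=[\rho^{|i-j|}]$, ordered by decreasing eigenvalue. The
spectrum is simple, and the familiar tridiagonal inverse can be written
\begin{equation}
(1-\rho^2)\R_N^{-1}=\rho\LM^{\mathrm{II}}_N+(1-\rho)^2\I
+\rho(1-\rho)\big(e_0e_0^T+e_{N-1}e_{N-1}^T\big).
\label{eq:tridiag}
\end{equation}
Let $\theta(\omega)=\arctan\frac{\rho\sin\omega}{1-\rho\cos\omega}$. By
\cite[Proposition~2.1]{reznikB}, for $m=1,\dots,N$ the equation
$(N+1)\omega+2\theta(\omega)=m\pi$ has one root $\omega_m\in(0,\pi)$,
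and the $m$th row of $\W_N(\rho)$ has entries
\begin{equation}
c_m\sin\big(\omega_m(k+1)+\theta(\omega_m)\big),\qquad
c_m^{-2}=\frac N2-(-1)^m\frac{\sin N\omega_m}{2\sin\omega_m}.
\label{eq:rows}
\end{equation}
As $\rho$ runs from $0$ to $1$, $\theta(\omega)$ increases from $0$ to
$(\pi-\omega)/2$. Thus $0<\omega+2\theta(\omega)<\pi$, and it follows
that
\begin{equation}
(m-1)\pi<N\omega_m<m\pi,\qquad c_m^2\le 2/N .
\label{eq:uniform}
\end{equation}

\subsection{Cauchy stages}

Let $\D=\diag(d_0<\dots<d_{m-1})$, let $\sigma>0$, and let $q$ have no
zero entry. The eigenvalues $\mu_i$ of $\D+\sigma qq^T$ satisfy
$d_0<\mu_0<d_1<\dots<d_{m-1}<\mu_{m-1}$. The eigenvector matrix $\K$, in
this order, satisfies
\begin{equation}
[\K]_{ij}=\frac{a_iq_j}{d_j-\mu_i},\qquad
\K\D-\D'\K=aq^T,\qquad \D'=\diag(\mu_i),
\label{eq:cauchy}
\end{equation}
with nonzero normalizing constants $a_i$~\cite{bunch}; see
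also~\cite{fasino}. Following~\cite{thornton}, we call $\K$ a
\emph{Cauchy stage}. Its \emph{nodes} are the $d_j$ and the $\mu_i$. The
corrections in \eqref{eq:known} are Cauchy
stages~\cite[Sec.~5.1]{reznikB}. Any two sequences that interlace as
above are the nodes of some Cauchy stage: take $\sigma=1$ and
$q_j^2=\prod_i(\mu_i-d_j)/\prod_{i\ne j}(d_i-d_j)$~\cite{gu}.

We also need updates of higher rank. An \emph{$r$-update} is any
eigenvector matrix of $\D+\E$, where $\E$ is symmetric of rank at most
$r$ and $\D$ is real diagonal with no value occurring more than $r$
times. The next lemma is the standard deflation argument~\cite{bunch}.

\begin{lemma}[Updates of low rank]
\label{lem:update}
\textup{(a)} Let $\D$ be any real diagonal matrix of order $m$, and let
$\E$ be symmetric of rank at most $r$. Some eigenvector matrix of
$\D+\E$ is a product of at most $r$ inserted Cauchy stages, at most $rm$
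rotations, and signed permutations.

\textup{(b)} Every $r$-update of order $m$ is such a product with at
most $2rm$ rotations. Its transpose is a $2r$-update.
\end{lemma}

\begin{proof}
Let $\E=\sigma qq^T$. Negating the whole matrix if necessary, assume
$\sigma>0$. Fewer than $m$ rotations, all commuting with $\D$,
concentrate $q$ on at most one coordinate in each eigenspace of $\D$.
The coordinates where $q$ now vanishes are eigenvectors, and a Cauchy
stage handles the rest. Adding $r$ rank-one terms in turn gives (a).

In (b), an eigenvector of $\D+\E$ that lies in $\ker\E$ is an
eigenvector of $\D$, so all multiplicities of $\D+\E$ are at most $2r$.
Any two eigenvector matrices therefore differ by permutations and
orthogonal blocks of order at most $2r$, which cost at most $rm$
rotations. Finally, if $\UU(\D+\E)\UU^T=\D'$ is diagonal, then $\UU^T$
is an eigenvector matrix of $\D'-\UU\E\UU^T$.
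\end{proof}

\section{Orthogonal embeddings}
\label{sec:embed}

\subsection{Gain, size, and amplification}

We identify a complex matrix with its real form, using two real
coordinates for each complex one. A \emph{cell} is a rotation or an
inserted unitary DFT of power-of-two length. By the radix-2 FFT, a cell
acting on $p$ coordinates consists of $O(p\log p)$ rotations in
$O(\log p)$ layers, up to a signed permutation.

An \emph{embedding} of a matrix $\A$ with \emph{gain} $\alpha>0$ is a
product $\UU$ of cells and signed permutations that has $\A/\alpha$ as a
submatrix. Its \emph{size} $S$ is the order of $\UU$ plus the sum, over
all cells, of the number of coordinates on which the cell acts. Thus
$g(\UU)=O(S\log S)$. An embedding of $\A$ also embeds its submatrices,
and its transpose embeds $\A^T$. The following rules are the calculus of
block encodings~\cite{gslw}, with coordinates counted in place of
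qubits.

\begin{lemma}[Composition rules]
\label{lem:rules}
Let $\A_i$ have embeddings of gain $\alpha_i$ and size $S_i$, and let
$n$ bound all numbers of rows and columns.
\begin{enumerate}
\item[(a)] A diagonal matrix with entries of modulus at most $\alpha$
has gain $\alpha$ and size $O(n)$.
\item[(b)] $\A_1\A_2$ has gain $\alpha_1\alpha_2$ and size at most
$S_1+S_2$. Raising a gain, or appending zero rows or columns, adds
$O(n)$ to the size.
\item[(c)] A direct sum of matrices with a common gain has that gain,
and the sizes add.
\item[(d)] Stacking $\A_1$ and $\A_2$, vertically or side by side, gives
gain $(\alpha_1^2+\alpha_2^2)^{1/2}$. Their sum has gain
$\alpha_1+\alpha_2$. In both cases the size is $S_1+S_2+O(n)$.
\item[(e)] Multiplication of polynomials of degree below $n$ by a fixed
polynomial $f$ of degree at most $n$ has size $O(n)$ and any gain
$\alpha\ge\max_{|z|=1}|f(z)|$.
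\end{enumerate}
\end{lemma}

\begin{proof}
(a) A real number in $[-1,1]$ is an entry of a rotation, and a complex
phase is a rotation. (b) Let the two networks share only the coordinates
that carry the output of $\A_2$. A gain is raised by multiplying by
$\I$, embedded as in (a). Zero rows and columns use new, untouched
coordinates. (c) Place the networks side by side. (d) Split each input
between the two networks by one rotation. For the vertical stack, use
weights proportional to $\alpha_1,\alpha_2$. For the sum, use weights
proportional to $\sqrt{\alpha_1},\sqrt{\alpha_2}$, and merge the outputs
with the same weights. (e) The matrix is a submatrix of a circulant of
power-of-two order $O(n)$, whose eigenvalues are values of $f$ on the
unit circle. Use two DFTs and (a).
\end{proof}

When the embedded matrix is orthogonal, the gain can be brought to
exactly one. This is oblivious amplitude amplification~\cite{berry}, in
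the exact form of~\cite{bhmt}.

\begin{lemma}[Amplification]
\label{lem:amp}
Let an orthogonal matrix $\W$ have an embedding of gain $\alpha$ and
size $S$. Then $g(\W\oplus\Omega)=O(\alpha S\log S)$ for some orthogonal
$\Omega$ of order $O(S)$. If the embedding has $\ell\ge1$ layers, the
new factorization has $O(\alpha\ell)$ layers.
\end{lemma}

\begin{proof}
Necessarily $\alpha\ge1$. Put $k=\lceil\alpha\rceil$ and
$\varphi=\pi/(4k+2)$, and raise the gain to $1/\sin\varphi\ge\alpha$.
After permutations the embedding $\UU$ satisfies
$\E^T\UU\E=\sin\varphi\,\W$, where $\E$ consists of the leading columns
of the identity. Hence $\UU\E=\X(\varphi)$, where
\[
\X(\beta)=\sin\beta\,\E\W+\cos\beta\,\F,\qquad
\F^T\F=\I,\qquad \E^T\F=0 .
\]
The sign diagonal $\SM=\I-2\E\E^T$ maps $\X(\beta)$ to $\X(-\beta)$.
Since $\X(\varphi)^T\X(\beta)=\cos(\beta-\varphi)\I$, the matrix
$-\UU\SM\UU^T=2\X(\varphi)\X(\varphi)^T-\I$ maps $\X(\beta)$ to
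$\X(2\varphi-\beta)$. Therefore
\[
(-\UU\SM\UU^T\SM)^k\,\UU\E=\X\big((2k+1)\varphi\big)=\E\W .
\]
An orthogonal matrix with leading columns $\E\W$ has the form
$\W\oplus\Omega$.
\end{proof}

\subsection{Embedding a Cauchy stage}

Fix $\eta=2^{-8}$ and $\kappa=\eta^{-2}$. We first show that, for nodes
near the origin, the remainder tree of Borodin and Moenck~\cite{borodin}
can be scaled to have bounded gain.

\begin{lemma}[Separated blocks]
\label{lem:block}
Let $u_i,v_j\in[-\eta,\eta]$, and let $a,b$ be real vectors with no zero
entry. The matrix $\big[a_ib_j/(1-u_iv_j)\big]$, with $n$ rows and
columns in total, has an embedding of gain $O(\|a\|\,\|b\|)$ and size
$O(n\log n)$.
\end{lemma}

\begin{proof}
Append zero nodes with small nonzero weights so that the matrix is
$m\times m$, with $m=O(n)$ a power of two, and so that $\|a\|$ and
$\|b\|$ at most double.

\emph{Step 1: the matrix $\V_b=[b_jv_j^t]_{j,\,t<m}$ has gain $2\|b\|$
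and size $O(m\log m)$.} Put $x_j=v_j/\eta\in[-1,1]$. For a set $J$ of
$p$ indices, $p$ a power of two, let
\[
\E_J=[b_jx_j^t]_{j\in J,\;t<p},\qquad
\Delta_p=\diag\big(\eta^{\min(t,p/2)}\big)_{t<p}.
\]
We embed $\E_J\Delta_p$ with gain $\gamma_p\|b_J\|$, where $b_J$ is the
restriction of $b$ to $J$. For $p=1$ take $\gamma_1=1$.

Split a set $J$ of $2p$ indices into halves $J_1,J_2$. Let
$Q_i(x)=\prod_{j\in J_i}(x-x_j)$, and let $\R_i$ be the map
$f\mapsto x^pf\bmod Q_i$ on polynomials of degree below $p$. Expand
$x^p/Q_i(x)=\sum_{k\ge0}h_kx^{-k}$. Then $|h_k|\le\binom{p+k-1}{k}$, so
$\sum_{k<p}|h_k|\le4^p$. The quotient $\tilde f$ of $x^pf$ by $Q_i$ has
coefficients $\tilde f_s=\sum_{t\ge s}h_{t-s}f_t$, and the remainder is
$-Q_i\tilde f\bmod x^p$. As $|Q_i|\le2^p$ on the unit circle, two uses
of Lemma~\ref{lem:rules}(e) give $\R_i$ gain $8^p$ and size $O(p)$.

The polynomials $f_0+x^pf_1$ and $f_0+\R_if_1$ agree at the nodes of
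$J_i$. So $\E_J\Delta_{2p}$ is the vertical stack, for $i=1,2$, of
\[
(\E_{J_i}\Delta_p)\,
\Big[\ \Delta_p^{-1}\diag(\eta^t)_{t<p}\ \ \Big|\ \
\eta^p\Delta_p^{-1}\R_i\ \Big].
\]
The left block is diagonal with entries at most $1$. The right block has
gain $\eta^{p/2}8^p=2^{-p}$. By Lemma~\ref{lem:rules}(d) we may take
$\gamma_{2p}=(1+2^{-p})\gamma_p$, and the sizes obey
$S_{2p}\le2S_p+O(p)$. Hence
$\gamma_m\le\prod_{k\ge0}(1+2^{-2^k})=2$ and $S_m=O(m\log m)$. For the
full index set $J$, the matrix $\V_b$ is $\E_J\Delta_m$ times a diagonal
with entries at most $1$. This proves Step 1, which applies equally to
$\V_a=[a_iu_i^t]$.

\emph{Step 2: the exact remainder.} Let
$f(u)=\prod_j(1-uv_j)=\sum_sf_su^s$, and let $\T=[f_{s-t}]_{s,t<m}$ be
lower triangular Toeplitz. Since $f(u)/(1-uv_j)$ is a polynomial of
degree below $m$, it equals $\sum_{t\le s<m}u^sf_{s-t}v_j^t$. Insert
this in the last term of
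$\frac1{1-uv}=\sum_{t<m}(uv)^t+\frac{(uv)^m}{1-uv}$ to obtain
\[
\Big[\frac{a_ib_j}{1-u_iv_j}\Big]
=\V_a\V_b^T+
\diag\Big(\frac{u_i^m}{f(u_i)}\Big)\,\V_a\T\V_b^T\,\diag(v_j^m).
\]
The two diagonals and $\T$ together have size $O(m)$ and gain
$\eta^{2m}(1+\eta)^m(1-\eta^2)^{-m}\le1$. The total gain is therefore at
most $8\|a\|\,\|b\|$.
\end{proof}

The nodes of a Cauchy stage may cluster in any way. To divide the matrix
into separated blocks we use a semi-separated pair decomposition with
few pairs per point. The result and the random ring in its proof are due
to Abam and Har-Peled~\cite{abam}. We include a proof for the line.

\begin{lemma}[Pair decomposition]
\label{lem:pairs}
For every set $P$ of $n$ real numbers there is a family of pairs of
disjoint subsets of $P$ such that:
\textup{(i)} any two points lie on opposite sides of exactly one pair;
\textup{(ii)} in each pair, for some $c$ and $R>0$, one side lies within
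distance $R$ of $c$ and the other at distance at least $\kappa R$ from
$c$;
\textup{(iii)} each point belongs to $O(\log n)$ pairs.
\end{lemma}

\begin{proof}
For $n\le8$ use pairs of singletons. Otherwise let $[c-r,c+r]$ be a
shortest interval containing $\lceil n/8\rceil$ points. Choose $t$
uniformly in $[r,2r]$, and put $P'=\{x\in P:|x-c|\le t\}$ and
$P''=P\setminus P'$. Three intervals of length $4r/3$ cover $P'$, and
each holds fewer than $n/8$ points. Thus $n/8\le|P'|<3n/8$.

Pair $P'$ with the set of points at distance at least $2\kappa r$ from
$c$. Next, for $\ell\ge0$, divide $[c-2\kappa r,c+2\kappa r)$ into
half-open intervals of length $h_\ell=4\kappa r2^{-\ell}$. Call two
intervals of level $\ell$ \emph{distant} if their centers are at least
$\kappa h_\ell$ apart. For each ordered pair $(B',B'')$ of distant
intervals whose ancestors are not distant at any level, pair $P'\cap B'$
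with $P''\cap B''$. Discard pairs with an empty side. These pairs
satisfy (ii), and they separate each point of $P'$ from each point of
$P''$ exactly once. Recursing on $P'$ and $P''$ with fresh random
choices gives (i). The recursion has depth at most some $D=O(\log n)$.

Points of $B'$ and $B''$ are less than $4\kappa h_\ell$ apart, because
the parent intervals are not distant. So a point $x$ joins $O(1)$ pairs
at level $\ell$, and none unless
$4\kappa h_\ell>\big||x-c|-t\big|$. In one step of the recursion it
therefore joins $O(1+\log_2\xi)$ pairs, where
$\xi=\max\big(1,\,r/\big||x-c|-t\big|\big)$. Integration over $t$ gives
$\mathbb E\sqrt\xi\le1+2\sqrt2<4$, whatever the earlier choices were.
Hence the product of $\sqrt\xi$ over all steps involving $x$ has
expectation at most $4^D$. Summing over $x$, we find an outcome in which
every such product is at most $n4^D$. Taking logarithms gives (iii).
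\end{proof}

\begin{proposition}[A Cauchy stage with auxiliary coordinates]
\label{prop:aux}
Every Cauchy stage $\K$ of order $m$ satisfies
$g(\K\oplus\Omega)=O(m\log^4m)$ for some orthogonal $\Omega$ of order
$O(m\log^2m)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:pairs} to the $2m$ nodes. Each pair yields at most
two blocks of $\K$, with row nodes on one side and column nodes on the
other. The blocks partition the entries, and each row or column meets at
most $k=O(\log m)$ of them.

Consider a block with $|d_j-c|\le R$ and $|\mu_i-c|\ge\kappa R$. The
other case follows by transposition. By \eqref{eq:cauchy} its entries
are
\[
\frac{a'_iq_j}{1-u_iv_j},\qquad
a'_i=\frac{a_i}{c-\mu_i},\qquad
u_i=\frac{R}{\eta(\mu_i-c)},\qquad
v_j=\frac{\eta(d_j-c)}{R},
\]
and $|u_i|,|v_j|\le\eta$. Restrict $a'$ and $q$ to the block. A
submatrix of an orthogonal matrix has operator norm at most $1$, so
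\[
\|a'\|\,\|q\|\ \ge\ \sum_{i,j}\frac{(a'_i)^2q_j^2}{1-u_iv_j}
\ \ge\ \tfrac12\|a'\|^2\|q\|^2 .
\]
Thus $\|a'\|\,\|q\|\le2$, and Lemma~\ref{lem:block} gives the block gain
$O(1)$. The direct sum of all blocks has gain $O(1)$ and size
$O(km\log m)$.

To obtain $\K$, copy each input to its blocks, and add up the outputs
that belong to each row. A vector of at most $k$ ones has gain $\sqrt k$
and size $O(k)$, so each of these two maps has gain $\sqrt k$ and size
$O(km)$. Hence $\K$ has gain $O(\log m)$ and size $O(m\log^2m)$. Apply
Lemma~\ref{lem:amp}.
\end{proof}

\section{The exact factorization into rotations}
\label{sec:fact}

Proposition~\ref{prop:aux} does not yet factor $\K$. It uses more
coordinates than are available, and it scrambles them by $\Omega$. We
remove the first obstacle by cutting $\K$ into smaller stages
(Lemma~\ref{lem:cut}), and the second by conjugation
(Lemma~\ref{lem:conj}). Both steps use nearly invariant subspaces.

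Fix a real diagonal matrix $\D$ of order $m$ with distinct entries. For
a subspace $S$ with orthogonal projector $P_S$, define its \emph{defect}
as
\[
\delta(S)=\rank\big((\I-P_S)\D P_S\big).
\]
This is the codimension in $S$ of $\{v\in S:\D v\in S\}$, so
$\delta(S\cap T)\le\delta(S)+\delta(T)$. Since $\D$ is symmetric,
$\delta(S^\perp)=\delta(S)$. For $S\subseteq T$, the space
$T\ominus S=T\cap S^\perp$ thus has defect at most
$\delta(S)+\delta(T)$. The spaces $E_b=\spn(e_0,\dots,e_{b-1})$ have
defect $0$. An \emph{adapted basis} of $S$ is an orthonormal eigenbasis
of the compression $\D_S=P_S\D|_S$.

\begin{lemma}[Splitting a subspace]
\label{lem:split}
The eigenvalues of $\D_T$ have multiplicity at most $\delta(T)+1$. If
$S\subseteq T$ both have defect at most $r$, then the change of
coordinates from an adapted basis of $T$ to the union of adapted bases
of $S$ and $T\ominus S$ is a $(2r+1)$-update.
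\end{lemma}

\begin{proof}
In an eigenspace of $\D_T$, the vectors $v$ with $\D v\in T$ form a
subspace of codimension at most $\delta(T)$. They lie in a single
eigenspace of $\D$, so that subspace has dimension at most $1$. For the
second claim, $\D_T$ is diagonal in the first basis,
$\D_S\oplus\D_{T\ominus S}$ is diagonal in the second, and their
difference has rank at most $2\delta(S)$.
\end{proof}

\begin{lemma}[Cutting a Cauchy stage]
\label{lem:cut}
Let $1\le k\le m$. A Cauchy stage $\K$ of order $m$ is a product of
$O(m^2/k^2)$ inserted Cauchy stages of order at most $2k$, together with
$O(m^2/k)$ rotations and signed permutations.
\end{lemma}

\begin{proof}
Let $\K$ diagonalize $\D+\sigma qq^T$, and let $F_b$ be the span of its
first $b$ rows. This space is invariant under $\D+\sigma qq^T$, so
$\delta(F_b)\le1$. Put $h=\lceil m/k\rceil$ and
\[
S_{ij}=E_{\min(ik,m)}\cap F_{\min(jk,m)},\qquad 0\le i,j\le h .
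\]
Each $S_{ij}$ has defect at most $1$. An edge of this grid joins two
nested subspaces, whose orthogonal difference has dimension at most $k$
and defect at most $2$. Choose an adapted basis of the difference for
every edge. Each monotone path from $(0,0)$ to $(h,h)$ then lists an
orthonormal basis of $\mathbb R^m$. For the path through $(0,h)$ we may
take the standard basis.

Move this path to the one through $(h,0)$, across one square at a time.
Crossing a square changes the basis only inside
$T=S_{ij}\ominus S_{i-1,j-1}$, which has dimension at most $2k$ and
defect at most $2$. The old and the new pair of edges each split $T$ as
in Lemma~\ref{lem:split}. So the change is the product of a $5$-update
and the transpose of a $5$-update.

The final path lists adapted bases of the spaces
$S_{h,j}\ominus S_{h,j-1}$. Each of these spaces is spanned by rows of
$\K$, which diagonalize the compression of $\D+\sigma qq^T$. By the
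multiplicity bound of Lemma~\ref{lem:split}, passing to those rows is a
$3$-update. Altogether $\K$ is a product of $O(h^2)$ inserted
$10$-updates of order at most $2k$, and Lemma~\ref{lem:update}(b)
completes the proof.
\end{proof}

Now fix a workspace of $w$ coordinates, and put $L=\log w$. For an
orthogonal $\UU$ of order at most $w$, define
\[
g^*(\UU)=\min_\Omega g(\UU\oplus\Omega),\qquad
g^\circ(\UU)=g(\UU\oplus\I_w),
\]
where $\Omega$ ranges over the orthogonal matrices of order $w$. Thus
$g^*$ allows the workspace to be scrambled, whereas $g^\circ$ requires
its contents to be restored. Both are at most $g$. Both are subadditive
under products and direct sums, since the same workspace can be reused.

For a Cauchy stage or a $7$-update $\V$ of order $m\le w$, we claim that
\begin{equation}
g^*(\V)=O\big(mL^4+m^2L^6/w\big).
\label{eq:star}
\end{equation}
By Lemma~\ref{lem:update}(b) it suffices to treat Cauchy stages, and we
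may assume that $w$ is large. Choose an integer $k=\Theta(w/L^2)$ so
small that Proposition~\ref{prop:aux} needs at most $w$ auxiliary
coordinates for stages of order at most $2k$. If $m\le k$, that
proposition gives $O(mL^4)$. Otherwise it combines with
Lemma~\ref{lem:cut} to give $O((m/k)^2kL^4)=O(m^2L^6/w)$.

The two costs are linked by the identity
$(\V\oplus\Omega)^T(\X\oplus\I_w)(\V\oplus\Omega)=\V^T\X\V\oplus\I_w$,
which gives
\begin{equation}
g^\circ(\V^T\X\V)\le g^\circ(\X)+2g^*(\V).
\label{eq:undo}
\end{equation}
Borrowing occupied wires and restoring them is a familiar device in
reversible and quantum circuits~\cite{barenco}. We combine it with the
factorization of an orthogonal map along a chain of subspaces, in the
spirit of Wall~\cite{wall}. What makes the recursion affordable is that
the defects do not grow with its depth.

\begin{lemma}[Almost commuting matrices]
\label{lem:conj}
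Let $\UU$ be orthogonal of order $m\le w$, and let
$\rank(\D\UU-\UU\D)\le3$ for a real diagonal $\D$ with distinct entries.
Then $g^\circ(\UU)=O(mL^5+m^2L^6/w)$.
\end{lemma}

\begin{proof}
Run Householder elimination on $\UU$. Starting from $\UU^{(0)}=\UU$, put
$y_i=\UU^{(i)}e_i-e_i$. Let $\HH_i$ be the reflection in $y_i^\perp$, or
$\I$ if $y_i=0$, and put $\UU^{(i+1)}=\HH_i\UU^{(i)}$. By induction
$\UU^{(i)}$ fixes $E_i$ pointwise, so $\UU=\HH_0\cdots\HH_{m-1}$.

For an index interval $J=[a,b)$, let $S_J=\spn(y_i:i\in J)$. We claim
that
\begin{equation}
S_{[a,b)}=\big((\UU-\I)E_b\big)\cap E_a^\perp .
\label{eq:run}
\end{equation}
Indeed, $\UU e_i=\HH_0\cdots\HH_{i-1}(e_i+y_i)$, so
$(\UU-\I)e_i\in y_i+S_{[0,i)}$. This proves the case $a=0$. Moreover
$y_i\perp E_i$, and if $y_i\ne0$, its $i$th entry
$e_i^T\UU^{(i)}e_i-1$ is nonzero. The nonzero $y_i$ are therefore in
echelon form, which gives \eqref{eq:run} for all $a$. Next,
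\[
\D(\UU-\I)v=(\UU-\I)\D v+(\D\UU-\UU\D)v
\]
shows that $(\UU-\I)E_b$ has defect at most $3$. By \eqref{eq:run},
$\delta(S_J)\le3$ for \emph{every} interval $J$.

The product $\HH_a\cdots\HH_{b-1}$ preserves $S_J$ and fixes $S_J^\perp$
pointwise. Let $\UU_J$ be its matrix on $S_J$, in an adapted basis
chosen once for each $J$. Its order is at most $|J|$. If $J_1,J_2$ are
the two halves of $J$, Lemma~\ref{lem:split} applied to
$S_{J_i}\subseteq S_J$ gives
\[
\UU_J=\V_1^T(\UU_{J_1}\oplus\I)\V_1\cdot
\V_2^T(\UU_{J_2}\oplus\I)\V_2 ,
\]
with $7$-updates $\V_1,\V_2$ of order at most $|J|$. By
\eqref{eq:star} and \eqref{eq:undo},
\[
g^\circ(\UU_J)\le g^\circ(\UU_{J_1})+g^\circ(\UU_{J_2})
+O\big(|J|L^4+|J|^2L^6/w\big).
\]
When $|J|=1$, the matrix $\UU_J$ is empty or a sign, and costs nothing.
Depth $j$ of the recursion contributes $O(mL^4+2^{-j}m^2L^6/w)$, and
there are $O(L)$ depths. One more conjugation, for
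$S_{[0,m)}\subseteq\mathbb R^m$, recovers $\UU$ from $\UU_{[0,m)}$.
\end{proof}

\begin{theorem}[Factorization into rotations]
\label{thm:main}
Every Cauchy stage of order $n$ is exactly a product of $O(n\log^6n)$
rotations of $\mathbb R^n$ and a diagonal of signs. In particular,
\eqref{eq:main} holds for every even $N$ and every $\rho\in(0,1)$.
Moreover, for every $N\ge2$ and every $\rho\in(0,1)$,
\begin{equation}
\W_N(\rho)=G_1G_2\cdots G_k\,\SM,\qquad k=O(N\log^6N),
\label{eq:klt}
\end{equation}
with rotations $G_i$ of $\mathbb R^N$ and a diagonal of signs $\SM$. The
constants are absolute.
\end{theorem}

\begin{proof}
First let $\K$ be a Cauchy stage of order $m$, $2\le m\le w$, with node
matrices $\D,\D'$ as in \eqref{eq:cauchy}. The first $\lceil m/2\rceil$
pairs $(d_i,\mu_i)$ interlace, and so do the remaining pairs. Let
$\K_1,\K_2$ be Cauchy stages on these two sets of nodes, and put
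$\Z=\K_1\oplus\K_2$ and $\UU=\Z^T\K$. Then
\[
\UU\D-\D\UU=\Z^T(\K\D-\D'\K)-(\Z\D-\D'\Z)^T\K
\]
has rank at most $1+2$. Since $\K=\Z\UU$, Lemma~\ref{lem:conj} gives
\[
g^\circ(\K)\le g^\circ(\K_1)+g^\circ(\K_2)+O\big(mL^5+m^2L^6/w\big).
\]
Stages of order $1$ are signs. Summing over the $O(L)$ depths as before,
we obtain $g^\circ(\K)=O(mL^6+m^2L^6/w)=O(mL^6)$.

Now take a Cauchy stage of order $n\ge4$, and cut it by
Lemma~\ref{lem:cut} with $k=\lfloor n/4\rfloor$. This leaves $O(n)$
rotations and $O(1)$ stages of order at most $n/2$. Each of these stages
can borrow $w=\lceil n/2\rceil$ of the other coordinates of
$\mathbb R^n$ as its workspace. The first claim follows.

We next treat the DCTs at a length $M$ that is not a power of two. Let
$p$ be the largest power of two below $M$. For
$\mathrm X\in\{\mathrm{II},\mathrm{IV}\}$, \eqref{eq:lap} gives
\[
\LM^{\mathrm X}_M=\big(\LM^{\mathrm{II}}_p\oplus\LM^{\mathrm X}_{M-p}\big)
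+(e_{p-1}-e_p)(e_{p-1}-e_p)^T .
\]
For a simple spectrum, the eigenvector matrix is unique up to a signed
permutation. So Lemma~\ref{lem:update}(a) and the first claim yield
$g(\C^{\mathrm X}_M)\le g(\C^{\mathrm X}_{M-p})+O(M\log^6M)$. As
$M-p<M/2$, we conclude that $g(\C^{\mathrm X}_M)=O(M\log^6M)$ for all
$M$.

Finally, by \eqref{eq:tridiag}, conjugation by $\C^{\mathrm{II}}_N$
turns $\R_N^{-1}$ into a diagonal matrix plus a term of rank two.
Lemma~\ref{lem:update}(a) and the simplicity of the spectrum give
\eqref{eq:klt}.
\end{proof}

No assumption on the spacing of the nodes was used, so the theorem
applies well beyond first-order sources.

\begin{corollary}[ARMA sources and banded matrices]
\label{cor:general}
\textup{(a)} For every stationary ARMA$(p,q)$ source and every $N$, the
covariance matrix of $N$ consecutive samples has an eigenvector matrix
$\W$ with $g(\W)=O((p+q)N\log^6N)$.

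\textup{(b)} Every real symmetric matrix of order $N$ whose entries
vanish for $|i-j|>p$ has an eigenvector matrix $\W$ with
$g(\W)=O(pN\log^7N)$.
\end{corollary}

\begin{proof}
(a) Put $d=\max(p,q)$; the case $d=0$ is trivial.
Thornton~\cite{thornton} shows that the covariance differs by rank at
most $2d$ from a matrix diagonalized by $\C^{\mathrm{II}}_N$. The weaker
bound $4d$ is enough here, and we verify it. In the causal
representation, the autocovariance $r_k=r_{-k}$ decays exponentially and
satisfies $r_k=\sum_{a=1}^p\phi_ar_{k-a}$ for $k>q$. The sums
$s_k=\sum_{l\ge0}r_{k+2Nl}$ obey the same recurrence, so the infinite
Hankel matrix $[s_{i+j+1}]_{i,j\ge0}$ has rank at most $d$.

The sequence $c_k=\sum_{l\in\mathbb Z}r_{k+2Nl}$ is even and
$2N$-periodic. The matrix $[c_{i-j}+c_{i+j+1}]_{i,j<N}$ represents
circular convolution with $c$ on sequences satisfying $x_k=x_{-1-k}$, so
$\C^{\mathrm{II}}_N$ diagonalizes it. Also
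\[
c_{i-j}+c_{i+j+1}-r_{i-j}
=s_{2N+i-j}+s_{2N-i+j}+s_{i+j+1}+s_{2N-1-i-j}.
\]
Up to the order of rows and columns, each term on the right is a
submatrix of the Hankel matrix. Apply Lemma~\ref{lem:update}(a) with
rank $4d$, Theorem~\ref{thm:main}, and the bound on
$g(\C^{\mathrm{II}}_N)$ from its proof.

(b) As in Cuppen's method~\cite{cuppen}, the matrix is a direct sum of
two banded halves plus a symmetric term of rank at most $2p$. By
Lemma~\ref{lem:update}(a) and Theorem~\ref{thm:main}, each of the
$O(\log N)$ levels of this recursion costs $O(pN\log^6N)$ rotations.
\end{proof}

Part (b) covers Gauss--Markov sources of order $p$ with time-varying
coefficients and nonsingular covariance, since their inverse covariances
are banded.

\section{Implementation with zero padding}
\label{sec:padded}

For the AR(1) source the frequencies are almost evenly spaced. This
section uses that fact to build a much shorter network, at the price of
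auxiliary inputs that are set to zero.

\subsection{An exact nonuniform FFT}

Approximate block encodings of nonuniform Fourier transforms are
known~\cite{aftab}. The embedding below is exact. It is a radix-2 FFT in
which every stage carries a compensating term, and these terms shrink
geometrically from one stage to the next.

\begin{lemma}[Separated frequencies]
\label{lem:nufft}
Let $N\ge2$, and let the frequencies $\omega_j\in[0,\pi)$ be at least
$\pi/N$ apart. The matrix $[e^{\ii\omega_jk}]_{j,\,0\le k<N}$ has an
embedding of gain $O(\sqrt N)$ and size $O(N\log N)$, with $O(\log^2N)$
layers.
\end{lemma}

\begin{proof}
Let $n$ be the power of two in $[2N,4N)$. Write
$\omega_j=2\pi(t_j+\tau_j)/n$, with $t_j$ an integer and
$0\le\tau_j<1$. The $t_j$ are distinct. By stacking at most seven
matrices, we may assume that they are all congruent modulo $7$. We must
evaluate a polynomial $f$ of degree below $n$ at the nodes
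$z_j=e^{\ii\omega_j}$.

At level $\ell$ put $d=n/2^\ell$, and group the nodes into classes by
the residue $a$ of $t_j$ modulo $2^\ell$. For each class we compute a
polynomial of degree below $d$ that agrees with $f$ on the class. We
start with $f$ at level $0$ and stop when $d=4$. Within a class, the
frequencies are at least $2\pi(7\cdot2^\ell-1)/n\ge12\pi/d$ apart, and
\begin{equation}
|z_j^d-c|\le2\pi2^{-\ell},\qquad c=e^{2\pi\ii a/2^\ell}.
\label{eq:near}
\end{equation}

\emph{A small interpolant.} Let $h=d/4$ and
$\Phi(z)=\big(h^{-1}\sum_{s<h}z^s\big)^2$. Then $\Phi(1)=1$, and
$|\Phi(e^{\ii\varphi})|\le(\pi/(h\varphi))^2$ for $0<|\varphi|\le\pi$.
This bound is at most $1/(9k^2)$ when $|\varphi|\ge12\pi k/d$, and
$2\sum_{k\ge1}1/(9k^2)<\frac12$. So, on one class, the matrix
$[\Phi(z_i/z_j)]$ has unit diagonal and absolute off-diagonal row sums
below $\frac12$. Its inverse has $\ell_\infty$ operator norm at most
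$2$. The same estimate gives $\sum_j|\Phi(z/z_j)|\le3$ on the unit
circle. By \eqref{eq:near}, some linear combination $\chi$ of the
polynomials $\Phi(z/z_j)$ therefore satisfies
\[
\deg\chi<d/2,\qquad z_j^d=c+\chi(z_j)\ \text{ on the class},\qquad
\max_{|z|=1}|\chi|\le\epsilon_\ell:=12\pi2^{-\ell}.
\]
For an empty class take $\chi=0$.

\emph{One stage.} Let the parent class carry $f_0+z^df_1$, with
$\deg f_i<d$. Write $\chi f_1=p_0+z^dp_1$, with $\deg p_0<d$ and
$\deg p_1<d/2$. On the class, the parent polynomial agrees with
\begin{equation}
(f_0+cf_1)+\big(p_0+(c+\chi)p_1\big),
\label{eq:stage}
\end{equation}
which has degree below $d$. The two children of a parent have constants
$c$ and $-c$. Their first terms in \eqref{eq:stage} thus form $\sqrt2$
times a unitary butterfly. Each second term has gain
$\epsilon_\ell+(1+\epsilon_\ell)\epsilon_\ell$ and size $O(d)$, by
Lemma~\ref{lem:rules}. Hence level $\ell$ as a whole has gain
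$\sqrt2(1+\epsilon_\ell)^2$, size $O(n)$, and $O(\log n)$ layers.

When $d=4$, each class holds at most one node, and evaluating a cubic
there has gain $2$ and size $O(1)$. The total gain is at most
$\sqrt n\prod_{\ell\ge1}(1+\epsilon_\ell)^2=O(\sqrt N)$.
\end{proof}

\begin{theorem}[Padded factorization]
\label{thm:padded}
For every $N\ge2$ and $\rho\in(0,1)$ there is an orthogonal $\Omega$ of
order $O(N\log N)$ such that $\W_N(\rho)\oplus\Omega$ is a product of a
signed permutation and $O(N\log^2N)$ rotations in $O(\log^2N)$ layers.
This network maps $(x,0)$ exactly to $(\W_N(\rho)x,0)$. For even $N$,
the same holds for $\Q^{(s)}_M$ and $\Q^{(a)}_M$. Conversely, for every
orthogonal $\Omega$ of any order, including order zero,
\begin{equation}
g\big(\W_N(\rho)\oplus\Omega\big)\ge\frac N2\log_2\frac N2 .
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:uniform}, the $\omega_m$ with $m$ of one parity are at
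least $\pi/N$ apart. Two uses of Lemma~\ref{lem:nufft} therefore embed
$\V=[e^{\ii\omega_mk}]$ with gain $O(\sqrt N)$. By \eqref{eq:rows},
$\W_N(\rho)$ is the imaginary part of
$\diag\big(c_me^{\ii(\omega_m+\theta(\omega_m))}\big)\V$, and so it is a
submatrix of the real form of that product. Since $c_m^2\le2/N$, it has
gain $O(1)$, size $O(N\log N)$, and $O(\log^2N)$ layers. The same
argument embeds the two DCTs. Solving \eqref{eq:known} for the
corrections then embeds them with the same bounds. Lemma~\ref{lem:amp}
gives the factorizations.

For \eqref{eq:lower} we use Ailon's entropy argument~\cite{ailon}. To an
orthogonal matrix assign $-\sum x^2\log_2x^2$, summed over the entries
$x$ of its first $N$ columns. This is $0$ for a signed permutation. For
$\W_N(\rho)\oplus\Omega$ it is at least $N\log_2(N/2)$, by
\eqref{eq:uniform}. Two entries whose squares sum to $s$ contribute
between $-s\log_2s$ and $-s\log_2s+s$. A rotation of two rows preserves
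$s$ in each column, and these values of $s$ total at most $2$. So each
rotation changes the entropy by at most $2$.
\end{proof}

\subsection{Operation counts and rounding errors}

Table~\ref{tab:ops} compares the realizations. Theorem~\ref{thm:padded}
attains the $O(N\log^2N)$ count of the classical algebraic algorithm
using orthogonal factors only. We claim no improvement for unrestricted
arithmetic. The bound \eqref{eq:lower} does not apply to that model, in
which a DFT algorithm with $o(N\log N)$ operations has been
announced~\cite{openai}.

\begin{table}[t]
\caption{Run-time cost of the $N$-point AR(1) KLT. All constants of the
flow graphs are computed offline.}
\label{tab:ops}
\centering
\begin{tabular}{lccl}
\toprule
Realization & exact & rotations only & cost\\
\midrule
Corrections by QR elimination~\cite{reznikB} & yes & yes & $\Theta(N^2)$\\
Nonuniform FFT, tolerance $\varepsilon$~\cite{dctplus} & no & no &
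$O(N\log N+N\log\frac1\varepsilon)$\\
Polynomial arithmetic~\cite{gerasoulis,dctplus} & yes & no & $O(N\log^2N)$\\
\midrule
Theorem~\ref{thm:main}, on $N$ coordinates & yes & yes & $O(N\log^6N)$\\
Theorem~\ref{thm:padded}, on $O(N\log N)$ coordinates & yes & yes &
$O(N\log^2N)$\\
\bottomrule
\end{tabular}
\end{table}

Orthogonality makes the error analysis short. Assume standard
floating-point arithmetic with unit roundoff $u$, no overflow or
underflow, and correctly rounded sines and cosines. One layer then
commits an error of $O(u)$ times the norm of its input, and the later
layers preserve the norm of that error. A network of $\ell$ layers with
$\ell u\le1$ has total error $O(\ell u)\|x\|$. This is
$O(u\log^2N)\|x\|$ for Theorem~\ref{thm:padded} and
$O(uN\log^6N)\|x\|$ for Theorem~\ref{thm:main}, uniformly in $\rho$.
Moreover, \eqref{eq:klt} uses no extra coordinates. Replacing each of
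its rotations by three rounded lifting steps, with sign changes where
needed, therefore gives a bijection of $\mathbb Z^N$, as lossless coding
requires.

We have not optimized the constants, and they are very large. At the
block lengths of current codecs, the merged realizations
of~\cite{reznikB} remain far cheaper. We also make no claim about the
cost of computing the angles offline.

\section{Conclusions}
\label{sec:conclusion}

The corrections that turn the DCT into the AR(1) KLT are exact products
of a nearly linear number of plane rotations. Consequently the KLT has,
at every length and every $\rho\in(0,1)$, an exact flow graph of
$O(N\log^6N)$ rotations on its own $N$ coordinates. The proof uses only
the diagonal-plus-rank-one structure, so it extends to stationary ARMA
sources and, with one more logarithm, to symmetric banded matrices. In
both cases the count grows linearly with the order or bandwidth.

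With zero padding, the number of rotations needed for the AR(1) KLT lies
between $\frac N2\log_2\frac N2$ and $O(N\log^2N)$. We do not know
whether $O(N\log N)$ rotations suffice, or how far the exponent $6$ can
be lowered without padding.

\end{document}
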